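# Polynomial Additive Lower Bounds for Integral Maximum Lifetime Routing in Sensor Networks with Symmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalpakis and Tang route the operands of a continuous query by solving a Maximum Lifetime Concurrent Flow (MLCF) problem fractionally and rounding the solution down. With $n$ nodes and $N$ source–destination pairs, they lose at most $n+N-1$ rounds. We show that a polynomial loss is unavoidable even when links are symmetric, radio costs and data rates are identical, and batteries agree to within any prescribed factor $1+\eta$.

We construct such networks in which every integral routing falls $\Omega(n^{1/18})$ rounds short of the fractional lifetime. In terms of the number $h$ of hops of the fractional paths, the loss is $\Omega(\sqrt h)$, which is optimal up to a factor $O(\sqrt{\log n})$. We also prove that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm comes within $n^{1/18-\delta}$ rounds of the best *integral* lifetime, for any fixed $\delta>0$. With smaller exponents, both bounds in $n$ hold for networks of maximum degree 4 and for unit-range sensors placed at points of $\mathbb Z^3$. For congestion minimization in undirected graphs with $m$ edges, the construction gives an additive integrality gap of $\Omega(m^{1/50})$ and, under the same complexity assumption, additive hardness $m^{1/50-\delta}$.

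*Key words:* Wireless sensor networks, lifetime maximization, integral multicommodity flow, integrality gap, hardness of approximation, discrepancy

## 1. Introduction

A sensor network that evaluates a continuous query must move operand values between the nodes that host its operators, once in every round. Packets cannot be divided, so the routing must be integral. Kalpakis and Tang [13] formalize this task as the MLCF problem. They compute the optimal fractional lifetime $T_o$ and obtain an integral routing that lasts at least $T_o-(n+N-1)$ rounds.

In this paper, we ask how far this additive term can be reduced. For arbitrary batteries the question is easy. Join one pair by $n-2$ parallel relays, each with energy for one and a half packets, and $(n-2)/2$ rounds are lost. That example needs a source that is far stronger than the relays, whereas the sensors in the experiments of [13] all have the same battery.

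With nearly equal batteries the situation is different. Giving up $\Delta$ rounds frees energy for $\Omega(\Delta)$ packets at *every* node, which repairs any small gadget. Symmetric links add a second difficulty, since packets can turn back and reach routes that the designer of the network did not intend. A lower bound must survive both the spare energy and all these routes.

We obtain such a bound from two kinds of nodes. A few heavily used *guards* have little spare energy in total. Turning back across a layer of guards costs an extra guard, so almost all packets follow prescribed lines. Many lightly used *test nodes* divide the lines at random. We prove that changing the integral flow on a noticeable fraction of the lines moves the average test node's load by a polynomial amount. The network therefore enforces a flow of exactly one packet on most lines, although every node has polynomial slack. This lets us embed an NP-complete routing problem.

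The contributions of this paper are as follows. The first three concern symmetric links, identical radio costs, unit data rates and batteries within a factor $1+\eta$.

- The integral lifetime can be $\Omega(n^{1/18})$ rounds below $T_o$. As a function of the hop count $h$ the loss is $\Omega(\sqrt h)$, and known rounding methods achieve $O(\sqrt{h\log n})$.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal integral lifetime cannot be approximated within an additive $n^{1/18-\delta}$.
- Both bounds in $n$ hold with exponent $1/50$ for maximum degree 4, and with exponent $1/75$ for unit-range networks in $\mathbb Z^3$.
- Both bounds hold, with exponent $1/50$ in the number of edges, for undirected congestion minimization.

These results concern the additive loss. They are consistent with the observation in [13] that the relative loss is small when $T_o$ is large. We do not claim that the exponents of $n$ are optimal.

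Section 2 discusses related work and section 3 gives the preliminaries. We construct line systems in section 4 and prove that they resist spare capacity in section 5. We derive the lower bounds in section 6 and conclude in section 7.

## 2. Related work

Bodlaender et al [6] prove that the integer maximum flow problem in sensor networks is APX-hard, and Nutov [15] gives a constant-factor approximation for it. They consider a single commodity with general batteries and transmission costs. Our bounds use many commodities, but the sensors are nearly indistinguishable.

Raghavan and Thompson [16] round a fractional routing of congestion $C$ with additive error $O(\sqrt{C\log n}+\log n)$. For undirected graphs, Andrews and Zhang [3] prove hardness within a factor $(\log\log n)^{1-\delta}$, and Andrews et al [2] prove an integrality ratio of $\Omega(\log\log n/\log\log\log n)$. For directed graphs, Chuzhoy et al [9] prove hardness within a factor $\Omega(\log n/\log\log n)$. By [16], a large ratio can occur only at congestion $O(\log n)$, so such instances give at most logarithmic additive bounds. We know of no published polynomial additive lower bound for undirected congestion. From [2, 3] we take the idea of bounding the number of unintended paths by the extra capacity they consume.

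Bodwin et al [7] determine the hereditary discrepancy of unique shortest paths up to logarithmic factors. Their paths are fixed, while a routing may choose any path. Bansal and Nagarajan [5] apply discrepancy rounding to routing on short paths. Charikar et al [8] prove that discrepancy is hard to approximate by composing a hard instance with a matrix of large discrepancy. Our reduction follows that plan. The new difficulty is to realize a suitable matrix in an undirected network.

Hesse [12] builds layered graphs with many unique paths from convex sets of directions, and introduces the product in which two directions alternate. Lu et al [14] improve this product by letting the directions share a coordinate. Abboud and Bodwin [1] replace the nodes of such a graph by gadgets and make backward steps expensive, in order to bound additive spanners. The geometry of section 4 comes from these works. We add the two scales of load and the random test nodes.

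## 3. Preliminaries

### 3.1. The network model

An MLCF instance [13] consists of a network with $n$ nodes, their batteries, their transmit and receive costs, and $N$ source–destination pairs with data rates. For $0<\eta\le1$, we call an instance *$\eta$-uniform* if

- every link can be used in both directions,
- sending a packet and receiving a packet each cost $1/2$, so relaying costs $1$,
- every pair has data rate $1$, and
- the largest battery is at most $1+\eta$ times the smallest.

A *routing of lifetime $T$* assigns non-negative flows to paths, delivers at least $T$ for each pair, and respects all batteries. We write $T_o$ for the maximum lifetime, and $T_I$ for the maximum over integral routings. Removing cycles saves energy, so all paths are taken to be simple. A *grid instance* is one whose nodes are points of $\mathbb Z^3$, with a link exactly between points at distance 1. We write $[q]=\{0,\dots,q-1\}$.

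### 3.2. An upper bound from discrepancy theory

For comparison, we record a consequence of known rounding methods. Bansal et al [4] prove a constructive form of Banaszczyk's theorem that gives the following. Let $\mathbf M$ have $d\ge2$ rows and columns of Euclidean norm at most 1. In randomized polynomial time, the entries of any vector $\mathbf f$ can be rounded up or down to give $\mathbf z$ with $\|\mathbf M(\mathbf z-\mathbf f)\|_\infty=O(\sqrt{\log d})$.

**Proposition 1.** *In an $\eta$-uniform instance, a fractional routing of lifetime $T$ on paths of at most $h$ hops can be rounded to an integral routing of lifetime $T-O(\sqrt{h\log n})$.*

*Proof.* Give each path a column that lists its energy cost at every node and indicates its pair. There are at most $n+n^2$ rows, and each column has norm at most $\sqrt{h+2}$. So the flows can be rounded with error $E=O(\sqrt{h\log n})$ in each row. Assume $T>5E$, as otherwise there is nothing to prove. A source spends at least $T/2$, so every battery is at least $T/4$. Scaling the flows by $1-4E/T$ therefore frees energy $E$ at every node. Rounding now respects the batteries and delivers at least $T-5E$ for each pair. ■

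### 3.3. Cores

A *core* is an undirected graph in which some nodes $v$ have a capacity $\mathrm{cap}(v)$ and the others are *free*. It comes with $N_0$ pairs $(s_i,d_i)$ of free nodes and integer demands $D_i$. Let $D=\sum_iD_i$. We assume that no capacity exceeds $D$.

An *exact routing* sends flow $D_i$ for each pair $i$, with at most $\mathrm{cap}(v)$ through each capacitated node $v$. For an integer $\Delta\ge1$, a *$\Delta$-routing* is a multiset of paths such that

- pair $i$ has at most $D_i$ paths,
- there are at least $D-2N_0\Delta$ paths in total, and
- at most $\mathrm{cap}(v)+\Delta$ paths visit each capacitated node $v$.

Given a core and an integer $T\ge3D/\eta$, we form the *padded instance* as follows. Each capacitated node $v$ gets battery $T+\mathrm{cap}(v)$ and two new leaves, which form a pair. Each core pair $(s_i,d_i)$ is replaced by a pair $(s_i'',d_i')$, using four new nodes $s_i'',s_i',z_i,d_i'$ and the links
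$$s_i''s_i',\qquad s_i's_i,\qquad d_id_i',\qquad s_i'z_i,\qquad z_id_i'.$$
The *bypass* $z_i$ gets battery $T-D_i$. Every other node gets battery $T$. Since $(T+D)/(T-D)\le1+\eta$, the instance is $\eta$-uniform.

**Lemma 1.**

(i) *A fractional (integral) exact routing of the core gives a fractional (integral) routing of lifetime $T$ of the padded instance, in which no link carries more than $T$.*

(ii) *If $T_I\ge T-\Delta$, then the core has a $\Delta$-routing. This holds even if the free nodes of the core have unlimited energy.*

*Proof.* For (i), pair $i$ sends $D_i$ through the core and $T-D_i$ through $z_i$. Each pair of leaves sends $T$ through its common neighbor.

For (ii), take an integral routing of lifetime $T-\Delta$. A capacitated node $v$ relays at least $T-\Delta$ packets for its leaves, and hence at most $\mathrm{cap}(v)+\Delta$ other packets. Similarly, $s_i'$ relays at least $T-\Delta$ packets of pair $i$, and hence at most $\Delta$ other packets.

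At least $D_i-\Delta$ packets of pair $i$ avoid $z_i$. Keep all of them, or $D_i$ of them if there are more. Then, for all $i$, drop the packets of pair $i$ that visit some $s_j'$ with $j\ne i$. At most $N_0\Delta$ packets are dropped in total. The remaining packets use no bypass, so they go from $s_i$ to $d_i$ inside the core. They form a $\Delta$-routing. ■

## 4. Line systems

### 4.1. Definition

A graph is *layered* if its nodes are divided into a sequence of layers and every edge joins consecutive layers. A *line system of length $\ell$* is a layered graph of the following form.

The first layer consists of sources and the last of destinations. There are $\ell+1$ *guard layers*, numbered $0,\dots,\ell$. Guard layer $0$ is next to the sources and guard layer $\ell$ is next to the destinations. The part strictly between guard layers $t-1$ and $t$ is *step $t$*. Each step contains $p$ *test layers*, where $p\in\{1,2\}$. All nodes other than guards and test nodes are free.

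The system comes with a set $\Lambda$ of *lines*, which are paths with one node in each layer. The lines are partitioned into *bundles*, and the lines of a bundle have the same source and the same destination. We require two properties.

**(L1)** If a path joins the source of a bundle to its destination and meets each guard layer once, then it has the same guards as some line of that bundle.

**(L2)** If a path joins two consecutive guards of a line through the step between them and contains exactly $p$ test nodes, then these are the test nodes of that line.

Our systems are built with independent fair coins, and (L1) and (L2) hold for every outcome. The coins are used as follows.

**(L3)** In each step, $\Lambda$ is partitioned into *rows* of $g$ lines, and the rows are partitioned into *blocks* of $b$ rows. These partitions do not depend on the coins. Each row owns two test nodes, which no line outside the row visits. Each line of the row visits one of the two, as decided by a coin. The $g$ lines of a row use distinct coins. Distinct blocks, in the same step or in different steps, use disjoint sets of coins.

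If the system has $Q$ test nodes, $W$ guards and $K$ bundles, we put
$$\Phi=Q+\ell W+\ell^2K.$$
This quantity will measure how much spare capacity can change the loads of the test nodes.

### 4.2. Convex directions

Both constructions use the group
$$\Gamma=\mathbb Z_{2\ell q}\times\mathbb Z_{2\ell q}\times\mathbb Z_{6\ell q^2},\qquad|\Gamma|=24\ell^3q^4.$$
For $u,v\in[q]$, define
$$\alpha(u)=(u,0,u^2),\quad\beta(v)=(0,v,v^2),\quad\alpha'(u)=(1,0,2u),\quad\beta'(v)=(0,1,2v).$$
In both constructions the lines are indexed by $(x,u,v)\in\Gamma\times[q]^2$, so $|\Lambda|=q^2|\Gamma|$.

**Lemma 2.** *Let $u,v,u_t,v_t\in[q]$ and let $i,j$ be integers with $|i|,|j|<q$. Suppose that*
$$\sum_t\big(\alpha(u_t)-\alpha(u)\big)+\sum_t\big(\beta(v_t)-\beta(v)\big)=i\alpha'(u)+j\beta'(v)$$
*in $\Gamma$, where each sum has at most $\ell$ terms. Then every $u_t$ equals $u$ and every $v_t$ equals $v$.*

*Proof.* Compute the difference of the two sides in $\mathbb Z^3$. Its first two coordinates have absolute value less than $2\ell q$. Its third has absolute value less than $2\ell q^2+4q^2\le6\ell q^2$. So the equation holds in $\mathbb Z^3$. Apply the linear map $(x_1,x_2,x_3)\mapsto x_3-2ux_1-2vx_2$. The right side becomes $0$, and the left side becomes $\sum_t(u_t-u)^2+\sum_t(v_t-v)^2$. ■

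### 4.3. System I

Let $q=g\le\ell$. The guards are the nodes $(t,x)$ with $0\le t\le\ell$ and $x\in\Gamma$.

For each guard $(t,x)$ with $t<\ell$ and each $v\in[q]$, create two test nodes adjacent to $(t,x)$. For each $u\in[q]$, choose one of the two with a new coin, and join it to the guard $(t+1,x+\alpha(u)+\beta(v))$.

The line $(x,u,v)$ visits the guards $(t,x+t\alpha(u)+t\beta(v))$ and the chosen test nodes between them. For each $u,v$ and each $x_0\in\Gamma$ whose first two coordinates are multiples of $q$, the lines
$$\big(x_0+i\alpha'(u)+j\beta'(v),\,u,\,v\big),\qquad i,j\in[q],$$
form a bundle. These bundles partition $\Lambda$. Each bundle has its own source, adjacent to the first guards of its lines, and its own destination, adjacent to their last guards.

**Lemma 3.** *System I is a line system with $p=1$, $b=1$ and $\Phi\le5\ell^2|\Lambda|/g^2$. It has $O(\ell^4g^5)$ nodes.*

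*Proof.* A path as in (L1) moves from guard to guard by increments $\alpha(u_t)+\beta(v_t)$. Its first guard begins a line of the bundle, and its last guard ends one. Subtracting these two positions gives the equation of Lemma 2, and (L1) follows.

The increment $\alpha(u)+\beta(v)$ determines $(u,v)$. Consecutive guards of a line therefore have only one common neighbor, which gives (L2).

For (L3), a row consists of the $g$ lines that leave a given guard with a given $v$.

Finally, $Q=2g\ell|\Gamma|$, $W=(\ell+1)|\Gamma|$ and $K=|\Gamma|$, so $\Phi\le5\ell^2|\Gamma|$. ■

### 4.4. System II

In the second system all guards and test nodes have degree 2, so they behave like edges. Let $\ell$ be even and let $q=g\ell$. Put $\omega_t=\alpha$ for even $t$ and $\omega_t=\beta$ for odd $t$.

The guards are the nodes $(t,x,w)$ with $0\le t\le\ell$, *position* $x\in\Gamma$ and *label* $w\in[q]$. The line $(x,u,v)$ starts at position $x$ and has labels $u,v,u,\dots,u$. After the guard $(t,x',w)$, its next position is $x'+\omega_t(w)$.

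Step $t$ consists of disjoint, mutually non-adjacent *cells*, one for each $x\in\Gamma$. The cell of $x$ has $q$ free *entries* and $q$ free *exits*. Entry $w$ is adjacent to the guard $(t-1,x-\omega_{t-1}(w),w)$, and exit $w$ is adjacent to the guard $(t,x,w)$. Exactly one line uses any given entry together with any given exit.

Divide the entries of a cell into groups of size $g$, and likewise the exits. For each entry group $A$ and exit group $A'$, do the following.

1. Create two free *hubs*.
2. For each entry in $A$, choose one of the two hubs with a new coin, and connect the entry to it through a new test node.
3. Connect each of the two hubs to each exit in $A'$ through a new test node.

Between each entry and each exit there is exactly one path of the form entry, test node, hub, test node, exit. The lines use these paths.

It remains to define the terminals. For each $u$ and each $x_0\in\Gamma$ whose first coordinate is a multiple of $q$, create

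- a source $(u,x_0)$, adjacent to the guards $(0,\,x_0+i\alpha'(u),\,u)$ for $i\in[q]$, and
- a destination $(u,x_0)$, adjacent to the guards $(\ell,\,x_0+\frac\ell2\alpha(u)+i\alpha'(u),\,u)$ for $i\in[q]$.

For each $v$, the lines $(x_0+i\alpha'(u),u,v)$ with $i\in[q]$ form a bundle. Its source is $(u,x_0)$ and its destination is $(u,x_0+\frac\ell2\beta(v))$.

**Lemma 4.** *System II is a line system with $p=2$, $b=g$ and $\Phi\le6\ell|\Lambda|/g$. Every guard and test node has exactly two neighbors, both free. The system has $O(\ell^{10}g^5)$ nodes, edges and bundles.*

*Proof.* A path as in (L1) stays in one cell in each step. If its labels are $w_0,\dots,w_\ell$, its first and last positions therefore differ by $\sum_{t<\ell}\omega_t(w_t)$. By the definition of the terminals, they also differ by $\frac\ell2(\alpha(u)+\beta(v))+i\alpha'(u)$ for some $|i|<q$, and $w_\ell=u$. Lemma 2 now gives (L1).

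A path that crosses a cell with only two test nodes has the form entry, test node, hub, test node, exit. This gives (L2).

For (L3), a row consists of the $g$ lines from an entry group $A$ to one exit. It owns the two test nodes between that exit and the hubs of $(A,A')$, where $A'$ is the group of the exit. A block consists of the $g$ rows of one pair $(A,A')$.

Each guard in layer $0$ or $\ell$ is adjacent to exactly one terminal, so the claim about neighbors holds. Finally,
$$Q=3\ell|\Lambda|/g=72\ell^{10}g^5,\qquad W=(\ell+1)|\Lambda|/q\le2|\Lambda|/g,\qquad K=|\Lambda|/(g\ell),$$
which gives the bounds on $\Phi$ and on the size. ■

## 5. Cores that resist spare capacity

### 5.1. Embedding a word problem

An instance of the *word problem for products of symmetric groups* consists of sets $X_1,\dots,X_{J-1}\subseteq[k]$ and a permutation $\pi$ of $[k]$. It is *solvable* if $\pi=\pi_{J-1}\circ\dots\circ\pi_1$ for some permutations $\pi_j$ such that $\pi_j$ fixes every element outside $X_j$. Garey et al [11] prove that deciding solvability is NP-complete. We also allow the *trivial instance* $J=k=1$.

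Fix an instance, an even integer $g$, and a value $c\in\{\frac12,1\}$. Take System I or System II with
$$L=400Jk^2gb,\qquad\ell=JL.$$
For $1\le j\le J$, *stage $j$* is the part of the system from guard layer $(j-1)L$ to guard layer $jL$, inclusive. Stage 1 also contains the sources, and stage $J$ the destinations. We build a core as follows.

1. Take $k$ disjoint copies $F_{j,a}$, $a\in[k]$, of each stage $j$. We call $a$ the *track*. All copies use the same coins.
2. For $j<J$, partition $[k]$ into $X_j$ and singletons. For each class $X$ and each guard $f$ in layer $jL$, add a free *switch*. Join it to the copies of $f$ in $F_{j,a}$ and $F_{j+1,a}$, for all $a\in X$.
3. Give each copy of a guard or test node a capacity equal to $c$ times the number of lines through it.
4. For each bundle $B$ and track $a$, create a pair with demand $c|B|$. It goes from the source of $B$ in $F_{1,a}$ to the destination of $B$ in $F_{J,\pi(a)}$.

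The core is layered. It has $kK$ pairs and total demand $D=ck|\Lambda|$. Every guard layer and every test layer has total capacity exactly $D$.

**Lemma 5.** *If the instance is solvable, the core has an exact routing whose paths have one node in each layer. For $c=1$ this routing is integral.*

*Proof.* For each line $P$ and track $a$, send flow $c$ along $P$, using the tracks $a_1=a$ and $a_{j+1}=\pi_j(a_j)$ in the successive stages. Each line then carries flow $c$ in each copy $F_{j,a}$. ■

### 5.2. Integer vectors unbalance the test nodes

For $\mathbf e\in\mathbb Z^\Lambda$ and a stage $j$, define
$$\|\mathbf e\|_{(j)}=\sum_{v}\Big|\sum_{P\ni v}e_P\Big|,$$
where $v$ ranges over the test nodes of stage $j$.

**Lemma 6.** *With probability at least $0.99$, the following holds for every stage $j$. Every $\mathbf e\in\mathbb Z^\Lambda$ that has $\|\mathbf e\|_1\le(k+1)|\Lambda|$ and at least $|\Lambda|/(Jk)$ non-zero entries satisfies*
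$$\|\mathbf e\|_{(j)}\ge18kb\sqrt g\,|\Lambda|.$$

*Proof.* Fix $j$ and $\mathbf e$. Consider a row $R$ of stage $j$, and let $n_R\le g$ be the number of its lines with $e_P\neq0$. Let $Z_R=\sum_{P\in R}\pm e_P$, where the sign records which of the row's two test nodes $P$ visits. These two nodes contribute at least $|Z_R|$ to $\|\mathbf e\|_{(j)}$.

The signs are independent and uniform, so $\mathbb EZ_R^2\ge n_R$ and $\mathbb EZ_R^4\le3(\mathbb EZ_R^2)^2$. By the Paley–Zygmund inequality, $|Z_R|\ge\frac12\sqrt{n_R}$ with probability at least $3/16$. Put $Y_R=\min\{1,|Z_R|/\sqrt g\}$. Then
$$\mathbb EY_R\ge\frac3{32}\sqrt{\frac{n_R}g}\ge\frac3{32}\cdot\frac{n_R}g.$$

Let $S=\frac1b\sum_RY_R$, summed over the rows of stage $j$. Grouping the terms by blocks expresses $S$ as a sum of independent variables in $[0,1]$. The rows of each of the $L$ steps partition $\Lambda$, so
$$\mathbb ES\ge\frac3{32}\cdot\frac L{gb}\cdot\frac{|\Lambda|}{Jk}=37.5\,k|\Lambda|.$$
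The Chernoff bound $\Pr[S\le\frac12\mathbb ES]\le\exp(-\mathbb ES/8)$ shows that $S\ge18k|\Lambda|$, except with probability $\exp(-4.5k|\Lambda|)$. Since $\|\mathbf e\|_{(j)}\ge b\sqrt g\,S$, this is the required inequality for $\mathbf e$.

The number of vectors to consider is at most
$$\sum_{\mathbf e\in\mathbb Z^\Lambda}2^{(k+1)|\Lambda|-\|\mathbf e\|_1}=(3\cdot2^{k+1})^{|\Lambda|}\le\exp(2.5k|\Lambda|).$$
The total failure probability is thus at most $J\exp(-2k|\Lambda|)$. This is below $0.01$, because $|\Lambda|\ge24J$. ■

### 5.3. A $\Delta$-routing nearly balances the test nodes

Call a source–destination path in the core *straight* if it meets each guard layer exactly once. Each guard layer separates the earlier layers from the later ones. Between consecutive guards, a straight path therefore stays between their layers.

It follows that a straight path stays on one track $a_j$ throughout stage $j$. At a switch it moves between two copies of the same guard, and either $a_{j+1}=a_j$ or both tracks lie in $X_j$. Also $a_J=\pi(a_1)$. Ignoring tracks and switches gives a path as in (L1), so we can assign to the straight path a line with the same guards.

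Given a $\Delta$-routing, let $y_{j,a}(P)$ be the number of straight paths that have line $P$ and use track $a$ in stage $j$. Define the *nominal load* of a test node $v$ of $F_{j,a}$ as
$$\nu(v)=\sum_{P\ni v}y_{j,a}(P).$$

**Lemma 7.** *Every $\Delta$-routing satisfies $\sum_v|\nu(v)-\mathrm{cap}(v)|\le60k\Delta\Phi$, where $v$ ranges over the test nodes of the core.*

*Proof.* First, we count the straight paths. The core has $\ell'\le2\ell$ guard layers and at most $2kW$ guards. So there are at most $\ell'D+2kW\Delta$ visits to guards. There are at least $D-2kK\Delta$ paths. Each makes at least $\ell'$ visits, and a path that is not straight makes more. Hence at most $2kW\Delta+4\ell kK\Delta$ paths are not straight. Writing $D-U$ for the number of straight paths, we get
$$0\le U\le6k\Delta(W+\ell K).\tag{1}$$
From now on we consider only the straight paths.

Second, we count local deviations. Say that a path makes a *detour* in a step if it visits more than $p$ test nodes there. There are at most $p\ell D+kQ\Delta$ visits to test nodes, and every path makes at least $p$ in each step. The number of detours is therefore at most
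$$p\ell D+kQ\Delta-p\ell(D-U)\le kQ\Delta+2\ell U.$$

Third, we compare loads. By (L2), a path that makes no detour in a step visits the test nodes of its line there. A detour accounts for at most $p\le2$ units of nominal load. Actual loads exceed capacities by at most $\Delta$, so
$$\sum_v\big(\nu(v)-\mathrm{cap}(v)\big)^+\le kQ\Delta+2(kQ\Delta+2\ell U)=3kQ\Delta+4\ell U.$$
Moreover, $\sum_v(\mathrm{cap}(v)-\nu(v))=p\ell U\le2\ell U$. Using $|x|=2x^+-x$, we obtain
$$\sum_v|\nu(v)-\mathrm{cap}(v)|\le6kQ\Delta+10\ell U.$$
By (1), this is at most $60k\Delta\Phi$. ■

### 5.4. Recovering a solution

Define
$$\Delta_0=\frac{b\sqrt g\,|\Lambda|}{7\Phi}.$$

**Lemma 8.** *Suppose that the event of Lemma 6 holds, and let $1\le\Delta\le\Delta_0$.*

(i) *If $c=\frac12$, the core has no $\Delta$-routing.*

(ii) *If $c=1$ and the core has a $\Delta$-routing, then the word problem instance is solvable.*

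*Proof.* Take a $\Delta$-routing. For each $j$ and $a$, let $\mathbf e^{j,a}$ be the integer vector with entries $y_{j,a}(P)/c-1$. There are at most $ck|\Lambda|$ paths, so $\|\mathbf e^{j,a}\|_1\le(k+1)|\Lambda|$. For a test node $v$ of $F_{j,a}$ we have $\nu(v)-\mathrm{cap}(v)=c\sum_{P\ni v}e^{j,a}_P$. By Lemma 7,
$$\|\mathbf e^{j,a}\|_{(j)}\le120k\Delta\Phi<18kb\sqrt g\,|\Lambda|.$$
By Lemma 6, each $\mathbf e^{j,a}$ has fewer than $|\Lambda|/(Jk)$ non-zero entries.

If $c=\frac12$, all entries are odd, which is a contradiction. This proves (i).

Let $c=1$. There are $Jk$ vectors, so some line $P$ has $y_{j,a}(P)=1$ for all $j$ and $a$. Exactly $k$ straight paths have line $P$, and in each stage they occupy each track once. Their moves from stage $j$ to stage $j+1$ define a permutation $\pi_j$ that fixes every element outside $X_j$. The path that starts on track $a$ ends on track $\pi(a)$. Hence $\pi=\pi_{J-1}\circ\dots\circ\pi_1$. ■

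We now substitute the parameters, using Lemmas 3 and 4. For System I, we have $\ell=400(Jk)^2g$ and $\Delta_0\ge g^{5/2}/(35\ell^2)$. For System II, we have $\ell=400(Jk)^2g^2$ and $\Delta_0\ge g^{5/2}/(42\ell)$. In both cases,
$$\Delta_0=\Omega\big(\sqrt g/(Jk)^4\big).\tag{2}$$
With System I, the core has $O((Jk)^9g^9)$ nodes and pairs. With System II, it has $O((Jk)^{21}g^{25})$ nodes, edges and pairs, and every capacitated node still has exactly two neighbors, both free.

## 6. The lower bounds

### 6.1. The MLCF problem

Table 1 lists three classes of instances, each with an exponent $\gamma$.

**Table 1:** Classes of $\eta$-uniform MLCF instances and their exponents.

| Class | Line system | Exponent $\gamma$ |
|---|---|---|
| (a) all $\eta$-uniform instances | I | $1/18$ |
| (b) maximum degree 4 | II | $1/50$ |
| (c) grid instances | II | $1/75$ |

For class (c) we use a theorem of Eades et al [10]. Every graph with $n_0$ nodes and maximum degree at most 6 can be drawn, in polynomial time, in a box of $\mathbb Z^3$ with sides $O(\sqrt{n_0})$. Its nodes become distinct grid points, and its edges become grid paths that meet only at common endpoints.

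**Lemma 9.** *For each class in Table 1, the core of section 5.1 can be turned in polynomial time into an instance of that class with*
$$n=O\big((Jk)^{32}g^{1/(2\gamma)}\big)\tag{3}$$
*nodes and the following properties. An exact routing of the core gives a routing of lifetime $T$, which is integral if the exact routing is. If $T_I\ge T-\Delta$, the core has a $\Delta$-routing.*

*Proof.* For class (a), take the padded instance and apply Lemma 1.

For class (b), start from the padded instance. Replace each free core node of degree $d$ by a path of $d$ nodes with battery $T$, each of which inherits one link. Capacitated nodes have degree 4 and all other nodes have degree at most 3. The routing of Lemma 1(i) sends at most $D\le T$ through each new node. Conversely, contracting the new paths turns any routing into one to which Lemma 1(ii) applies.

For class (c), draw the network of class (b) by the theorem of [10], and double all coordinates. Place a node with battery $T$ at every interior grid point of every edge. Each occupied point has at most one odd coordinate. Two occupied points at distance 1 are therefore the midpoint and an endpoint of a doubled unit segment of the drawing. So the grid instance is exactly a subdivision of the previous network. No link carries more than $T$ in the routing above, so that routing survives. Subdividing links cannot increase $T_I$. The number of nodes grows from $n_0$ to $O(n_0^{3/2})$. ■

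**Theorem 1.** *For every $0<\eta\le1$ and each class in Table 1, there are instances with arbitrarily large $n$ such that*
$$T_o-T_I=\Omega(n^\gamma).$$
*The instances of class (a) have a fractional routing of some lifetime $T$ on paths of at most $h$ hops, with $n=O(h^9)$ and $T_I\le T-\Omega(\sqrt h)$. The implied constants are absolute.*

*Proof.* Use the trivial instance $J=k=1$ with $c=\frac12$ and $g$ large. Fix coins for which the event of Lemma 6 holds. Lemmas 5 and 9 give $T_o\ge T$. Lemmas 8(i) and 9 give $T_I<T-\lfloor\Delta_0\rfloor$. By (2) and (3), $\Delta_0=\Omega(\sqrt g)=\Omega(n^\gamma)$. In class (a), the fractional paths have at most $h=2\ell+5=\Theta(g)$ hops. ■

Together with Proposition 1, this determines the worst-case loss in terms of $h$ up to a factor $O(\sqrt{\log n})$.

**Theorem 2.** *Fix $0<\eta\le1$, a class in Table 1, and $0<\delta<\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ on every instance of the class, an integral routing of lifetime at least $T_I-n^{\gamma-\delta}$.*

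*Proof.* Given an instance of the word problem, let $c=1$ and $g=(2Jk)^\kappa$. By (2) and (3), a sufficiently large constant $\kappa=\kappa(\delta)$ ensures that $\Delta=\lfloor\Delta_0\rfloor\ge n^{\gamma-\delta}$. Toss the coins and build the instance of Lemma 9 with $T=\lceil3D/\eta\rceil$. This takes polynomial time.

If the word problem instance is solvable, then $T_I\ge T$ by Lemmas 5 and 9. The supposed algorithm then finds a routing of lifetime at least $T-\Delta$ with probability at least $2/3$. If the instance is not solvable, then with probability at least $0.99$ no such routing exists, by Lemmas 6, 8(ii) and 9. Thus an NP-complete problem would be in BPP. ■

### 6.2. Undirected congestion minimization

In congestion minimization we are given an undirected graph with $m$ edges and a list of *requests*, each a pair of nodes. Requests may be repeated. Each request must be routed on one path, and the *congestion* is the largest number of paths on an edge. In the fractional relaxation a request may be split among several paths.

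**Theorem 3.** *There are instances with arbitrarily large $m$ whose optimal integral congestion exceeds the optimal fractional congestion by $\Omega(m^{1/50})$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal integral congestion cannot be approximated in polynomial time within an additive $m^{1/50-\delta}$, for any fixed $\delta>0$.*

*Proof.* Take the core built from System II. Replace each capacitated node $v$ by an edge $f$ between its two neighbors, and put $c_f=\lceil\mathrm{cap}(v)\rceil$. No two free nodes of the core are adjacent, so these are all the edges. Let $C=\max_fc_f$. Create $D_i$ requests for each core pair $i$, and $C-c_f$ *filler* requests between the endpoints of each edge $f$. An exact routing of the core gives congestion at most $C$.

Suppose that there is an integral solution of congestion at most $C+\Delta-1$, where $\Delta\ge1$. Among such solutions, choose one in which as many fillers as possible are routed on their own edge. Assume that a filler of $f$ uses another path $R$. If only fillers of $f$ use $f$, we can move this filler to $f$. Otherwise, another path uses $f$. We give $f$ to the filler, let the other path use $R$ in its place, and remove cycles. Both cases contradict our choice.

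So all fillers use their own edges. The other requests then put at most $c_f+\Delta-1\le\mathrm{cap}(v)+\Delta$ paths on each edge $f$, and they form a $\Delta$-routing of the core. Since $m=O((Jk)^{21}g^{25})$, both claims follow from Lemmas 5, 6 and 8, with the parameters used for Theorems 1 and 2. ■

## 7. Conclusions

In this paper we study the number of rounds lost when a maximum lifetime concurrent flow must be integral. The additive term of Kalpakis and Tang cannot be replaced by $n^{o(1)}$, even with symmetric links, identical radios, nearly equal batteries and a three-dimensional unit-range layout. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, comparing with the integral optimum instead of the fractional one does not remove the polynomial loss.

The dependence on the hop count is now known up to a factor $O(\sqrt{\log n})$, but our bounds do not determine the exponent of $n$. Our constructions also leave open the cases of exactly equal batteries and of sensors in the plane, and whether the reduction can be made deterministic.
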